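# ON THE COINCIDENCE OF DIVERGENCE PROJECTIONS IN NONCONVEX MULTINOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be a closed set of probability measures on a finite set. Neither convexity nor smoothness is assumed. Suppose that two different power divergences have a common minimizer on $M$ for every strictly positive reference distribution. (If one of them is infinite on the boundary of the simplex, the strictly positive elements are to be dense in $M$.) We prove that then, for every reference measure, one element of $M$ minimizes all $\varphi$-divergences simultaneously. The same holds for two $C^2$ generators whose second derivatives are positive and have a strictly monotone ratio, provided reference measures of every total mass are admitted. The monotonicity cannot be dropped. Models with this property are finite unions of polytopes defined by bounds on probabilities of events, and the finite ones are exactly the flag matroids.

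AMS subject classification: 62B10, 62H17, 05B35.

Key words and phrases: Minimum discrimination information, $\varphi$-divergences, universal projections, nonconvex models, flag matroids.

## 1. Introduction

Let $X=\{1,\dots,n\}$, $n\ge2$, let $M^1(X)$ be the set of probability measures on $X$, and let $\Omega=(0,\infty)^n$ be the set of strictly positive measures. For a convex function $\chi:(0,\infty)\to\mathbb R$ put $\chi(0)=\lim_{x\downarrow0}\chi(x)$ and $\chi'(\infty)=\lim_{x\to\infty}\chi(x)/x$. Csiszár's divergence [4] of $P\in M^1(X)$ from a measure $R\neq0$ is

$$(1)\qquad J_\chi(P|R)=\sum_{R_i>0}R_i\,\chi(P_i/R_i)+\chi'(\infty)\sum_{R_i=0}P_i ,$$

where $0\cdot\infty=0$. A minimizer of $J_\chi(\cdot|R)$ on $M\subset M^1(X)$ is a *$\chi$-projection* of $R$. If $R$ is a vector of observed frequencies, it is a minimum divergence estimate in the model $M$. The best known generators are the powers (cf. Cressie and Read [3])

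$$(2)\qquad \varphi_\alpha(x)=\frac{x^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad \varphi_0(x)=-\log x,\qquad \varphi_1(x)=x\log x .$$

The values $\alpha=1,\,0,\,\frac12,\,-1,\,2$ give Kullback's minimum discrimination information estimate, maximum likelihood, minimum Hellinger distance, and Pearson's and Neyman's minimum $\chi^2$.

Rüschendorf [17] extended the minimum discrimination information theorem to general divergences. He observed ([17], Section 4, 3)) that in one case the choice of the distance is irrelevant. If $M$ prescribes the probabilities $q_B$ of the cells $B$ of a partition, then

$$(3)\qquad P=\sum_B q_B\,R(\,\cdot\mid B)$$

is a projection for all the distances he considered. This is Jeffrey's rule, cf. [6]. Following his terminology, we call $P\in M$ a *universal projection* of $R$ if it is a $\chi$-projection for every convex $\chi$. We call $M$ *universal* if every $R\ne0$ has a universal projection.

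The convex universal sets are known. By Huber and Strassen [11] and Bednarski [1], a compact convex set is universal iff it is the core of a 2-alternating capacity, that is, a submodular base polytope; see also Fujishige [8]. Schoot Uiterkamp [19] gives related characterizations of base polyhedra and of their sets of integer points. Nonconvex examples come from the greedy algorithm for matroids (Gale [9]) and for the flag matroids of Gelfand and Serganova (cf. [2]).

All these characterizations assume optimality for a whole class of objective functions. For a single fixed $R$, a smaller infinite class suffices for special convex sets (Mostovyi, Sîrbu and Zariphopoulou [13]). In general, however, optimality for all Chernoff functionals does not imply optimality for all divergences (Gül [10]). For smooth models, Nagaoka [14] and Ohara and Ishi [15] determined the submanifolds of the simplex which are flat for two different $\alpha$-connections.

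In the present paper we show that, when $R$ varies, two divergences decide the matter for arbitrary closed models. We use the following assumptions.

A1) $\varphi,\psi\in C^2(0,\infty)$, $\varphi''>0$, $\psi''>0$, and $\psi''/\varphi''$ is strictly monotone.

A2) $M\subset M^1(X)$ is nonempty and closed. If $\varphi(0)+\psi(0)=\infty$, its strictly positive elements are dense in it.

A1) holds for any two different powers (2). It also holds for the Kullback-Leibler distance paired with the Jeffreys or the Jensen-Shannon divergence. Our main result (Theorem 6) is that under A1), A2) the condition

$$(4)\qquad J_\varphi(\cdot|R)\text{ and }J_\psi(\cdot|R)\text{ have a common minimizer on }M\text{ for every }R\in\Omega$$

implies that $M$ is universal. For instance, if in the closure of a model of positive distributions every table of positive counts has a maximum likelihood estimate which also minimizes Pearson's $\chi^2$, then that estimate minimizes every divergence. Theorem 7 shows that closed universal models are polyhedral and that their projections have the form (3). Theorem 8 identifies the finite ones.

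Without convexity, first order conditions are not sufficient for a minimum, and the projection may jump as $R$ moves. The main step is to show that, outside a set of codimension two, a jump does not change the distribution of the likelihood ratio.

## 2. Local properties of common projections

In this section A1), A2) and (4) are assumed. Let $\Gamma$ be the set of pairs $(R,P)\in\Omega\times M$ such that $P$ is both a $\varphi$- and a $\psi$-projection of $R$. For such a pair write $r_i=P_i/R_i$, and let $B_i$ be the level set of $r$ containing $i$. The *type* of $(R,P)$ consists of the set $\{i;\,P_i=0\}$ and the partition of $X$ into level sets of $r$. There are finitely many types.

If $\varphi(0)+\psi(0)=\infty$, then A2) forces $P>0$ on $\Gamma$. So $\varphi$ and $\psi$ are always finite at the values of $r$. Functions are applied to vectors coordinatewise, and $w(B)=\sum_{i\in B}w_i$. We put

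$$\tilde\chi(x)=\chi(x)-x\chi'(x),\qquad \tilde\chi(0)=\chi(0).$$

For convex differentiable $\chi$ with $\chi(0)<\infty$, the function $\tilde\chi$ is continuous at $0$.

**Lemma 1.** a) $\Gamma$ is closed in $\Omega\times M$.

b) If $\varphi(0)+\psi(0)<\infty$, a common projection exists for every measure $R\neq0$.

c) Let $a>0$ and $Q\in M$, with $Q>0$ if $\varphi(0)+\psi(0)=\infty$. If $(R^k,P^k)\in\Gamma$ and $R^k\to Q/a$, then $P^k\to Q$.

**Proof.** The functional (1) is jointly lower semicontinuous. Hence, if $(R^k,P^k)\in\Gamma$ converges to $(R,P)$ and $\chi\in\{\varphi,\psi\}$, then $J_\chi(P|R)\le J_\chi(Q|R)$ for every $Q\in M$ such that $J_\chi(Q|R^k)\to J_\chi(Q|R)$.

This convergence holds for all $Q$ if $R\in\Omega$, which gives a). In b) it holds for all $Q$ with $R^k=R+k^{-1}1_{\{R=0\}}$. In c) it holds for the given $Q$, and by strict convexity $Q$ is the only minimizer of $J_\varphi(\cdot|Q/a)$ on $M^1(X)$. Compactness of $M$ finishes the proof. □

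The next result says that, to first order, common projections move according to (3).

**Proposition 2.** Let $(R^k,P^k)\to(R,P)$ in $\Gamma$, where all pairs, including the limit, have the same type. Put $w^k=R^k-R$. Then $P^k(B)-P(B)=o(|w^k|)$ for every level set $B$ of $r$. Consequently

$$(5)\qquad r_i^k-r_i=-r_i\,\frac{w^k(B_i)}{R(B_i)}+o(|w^k|),$$

and for every convex $\chi\in C^1(0,\infty)$ which is finite at the values of $r$,

$$(6)\qquad J_\chi(P^k|R^k)-J_\chi(P|R)=\langle\tilde\chi(r),w^k\rangle+o(|w^k|).$$

**Proof.** We first show that

$$(7)\qquad P^k(B)-P(B)=o(|P^k-P|).$$

Passing to subsequences, we may assume that $P^k\neq P$ and $(P^k-P)/|P^k-P|\to e$, and we have to prove $e(B)=0$. Let $Z=\{P=0\}$ and $S=X\setminus Z$. Then $e$ vanishes on $Z$.

The assumptions are symmetric in $\varphi,\psi$. We name the two functions so that $\varphi'(\infty)<\infty$ implies $\psi'(\infty)<\infty$. Put $M'=M$ if $\varphi'(\infty)<\infty$, and $M'=\{Q\in M;\,Q(Z)=0\}$ otherwise.

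1) Let $N$ be the set of all $g\in\mathbb R^S$ for which there are $g^k\to g$ and $K<\infty$ such that, for all large $k$,

$$(8)\qquad \sum_{i\in S}g_i^k(Q_i-P_i^k)\ge-K\big(|Q-P^k|^2+Q(Z)\big)\quad\text{for all }Q\in M'.$$

$N$ is a convex cone containing all constants. Taking $Q=P$ in (8) gives $\langle g,e\rangle\le0$. In the limit, (8) holds with $g,P$ in place of $g^k,P^k$, and taking $Q=P^k$ there gives $\langle g,e\rangle\ge0$. So $e$ is orthogonal to the linear span $W$ of $N$.

2) Let $\chi\in\{\varphi,\psi\}$ and $\rho^k\to\rho$ in $(0,\infty)^S$. Suppose that, for large $k$, $P^k$ is a $\chi$-projection of a measure $\hat R^k$ which equals $P^k/\rho^k$ on $S$. We claim that $\chi'(\rho)\in N$.

Each $i\in Z$ contributes at most $\chi'(\infty)Q_i$ to $J_\chi(Q|\hat R^k)-J_\chi(P^k|\hat R^k)$. Thus, for $Q\in M'$ in a fixed small neighbourhood of $P$, Taylor's formula gives

$$0\le\sum_{i\in S}\chi'(\rho_i^k)(Q_i-P_i^k)+K|Q-P^k|^2+\chi'(\infty)Q(Z)$$

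with $K$ independent of $k$. Here $\chi'(\infty)<\infty$ or $Q(Z)=0$, so (8) holds with $g^k=\chi'(\rho^k)$. Outside the neighbourhood it holds after enlarging $K$. This proves the claim. In particular, the restriction of $\varphi'(r)$ to $S$ belongs to $N$.

3) Let $h=\psi'\circ(\varphi')^{-1}$ and fix a nondegenerate compact interval $I$ in the range of $\varphi'$. Let $g\in N$, with $g^k$ and $K$ as in (8). For $c\in I$ and small $t>0$ put $\rho^k=(\varphi')^{-1}(c+tg^k)$, and let $\hat R^k=P^k/\rho^k$ on $S$, $\hat R^k=0$ on $Z$.

The numbers $\rho_i^k$ and $\hat R^k_i$, $i\in S$, stay in a compact subset of $(0,\infty)$. Since $\varphi''>0$, there is a $c_0>0$, independent of $k$, $c$ and small $t$, such that for $Q\in M'$

$$J_\varphi(Q|\hat R^k)-J_\varphi(P^k|\hat R^k)\ge c_0\sum_{i\in S}(Q_i-P_i^k)^2+(\varphi'(\infty)-c)\,Q(Z)-tK\big(|Q-P^k|^2+Q(Z)\big).$$

We have $\varphi'(\infty)>\max I$ and $|Q-P^k|^2\le\sum_{i\in S}(Q_i-P^k_i)^2+Q(Z)$, and the elements of $M\setminus M'$ have infinite divergence. So there is a $t_0>0$ such that, for $t\le t_0$, $c\in I$ and large $k$, $P^k$ is the *only* $\varphi$-projection of $\hat R^k$. By (4), or by Lemma 1 b) if $Z\ne\emptyset$, it is also a $\psi$-projection. Now 2) gives

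$$(9)\qquad h(c+tg)\in N\qquad\text{for }c\in I,\ 0<t\le t_0 .$$

4) We use the smoothing argument of de Leeuw and Katznelson [5]. By A1), $h$ is not affine on $I$. So there is a smooth $\eta$, supported in the interior of $I$, with $\int h\eta''\ne0$. The function $\bar h(x)=\int h(c+x)\eta(c)\,dc$ is smooth near $0$, and $\bar h''(0)\neq0$.

By (9), $\bar h(tg)\in W$ for small $t>0$. Expansion to second order in $t$ shows that $g^2\in W$. Applying this to $g$, $g'$ and $g+g'$, we get $gg'\in W$ for $g,g'\in N$. Hence $W$ is an algebra. It contains $1$ and $\varphi'(r)$, and therefore the indicators of the level sets of $r$ in $S$. By 1) this proves (7).

5) The types agree, so $P^k_i=R^k_i\,P^k(B_i)/R^k(B_i)$, and likewise for $P$. By (7), $|P^k-P|\le O(|w^k|)+o(|P^k-P|)$. Therefore $|P^k-P|=O(|w^k|)$, and the first assertion follows. Finally, (5) and (6) follow from

$$r_i^k=\frac{P^k(B_i)}{R^k(B_i)},\qquad J_\chi(P^k|R^k)=\sum_BR^k(B)\,\chi\Big(\frac{P^k(B)}{R^k(B)}\Big),$$

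where the set $Z$, if nonempty, contributes $R^k(Z)\chi(0)$. □

We now turn to reference measures with several projections. Call a set *$q$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^q$. A *tangent direction* of $T\subset\mathbb R^m$ at $z\in T$ is a limit of $(z^k-z)/|z^k-z|$ with $z^k\in T\setminus\{z\}$, $z^k\to z$. The following criterion is classical (cf. [7], Section 3.3).

**Lemma 3.** If at every $z\in T$ the tangent directions lie in a linear subspace $L_z$ of dimension at most $q$, then $T$ is $q$-rectifiable.

**Proof.** For $z\in T$ choose a linear map $\pi:\mathbb R^m\to\mathbb R^q$ with rational coefficients which is injective on $L_z$. By compactness of the unit sphere there is a $j\in\mathbb N$ with $|\pi(z'-z)|\ge|z'-z|/j$ for all $z'\in T$ such that $|z'-z|<1/j$. Group the points $z$ according to $(\pi,j)$, and divide each group into countably many pieces of diameter less than $1/j$. On each piece $\pi$ has a Lipschitz inverse. □

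Let $E$ be the set of $R\in\Omega$ for which there are $(R,P),(R,P')\in\Gamma$ such that $r=P/R$ and $r'=P'/R$ have different distributions under $R$.

**Proposition 4.** $E$ is $(n-2)$-rectifiable.

**Proof.** Consider the triples $(R,P,P')$ occurring in the definition of $E$. Put

$$Y=\{i;\ r_i\ne r_i'\},\qquad \xi=\tilde\varphi(r)-\tilde\varphi(r'),\qquad \zeta=\tilde\psi(r)-\tilde\psi(r').$$

We have $\xi_i=\int_{r_i}^{r_i'}s\varphi''(s)\,ds$, and similarly for $\zeta$. So both vectors have support $Y$.

Divide the triples into finitely many classes according to the types of $(R,P)$ and $(R,P')$, the set $Y$, and whether $\xi$ and $\zeta$ are proportional. It suffices to verify the assumption of Lemma 3, with $q=n-2$, for each class $T$.

Fix a point of $T$. By (5), a tangent direction at this point is a fixed linear function of its $R$-component $w$. So we need two independent linear equations for $w$. On $T$ we have $J_\chi(P|R)=J_\chi(P'|R)$ for $\chi=\varphi,\psi$. Hence (6) gives

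$$(10)\qquad \langle\xi,w\rangle=\langle\zeta,w\rangle=0 .$$

This settles the classes on which $\xi,\zeta$ are not proportional. Assume from now on that they are proportional on $T$ and, by symmetry, that $\kappa=\psi''/\varphi''$ is increasing. For $i\in Y$ let $I_i$ be the interval with endpoints $r_i,r_i'$.

1) *At least three of the intervals $I_i$ are different.* The step function

$$u(s)=R\{r>s\}-R\{r'>s\},\qquad s>0,$$

is not zero, and almost everywhere it is a linear combination of the indicators of the $I_i$. For $\chi(x)=x$, $\chi=\varphi$ and $\chi=\psi$ we have

$$(11)\qquad \int_0^\infty u(s)\chi'(s)\,ds=J_\chi(P|R)-J_\chi(P'|R)=0 .$$

If there were at most two different intervals, $u$ would change sign at most twice. Then some linear combination $\theta$ of $1,\varphi',\psi'$ would satisfy $\theta u>0$ almost everywhere on $\{u\neq0\}$, contradicting (11). Indeed, if there is no sign change, take $\theta=\pm1$. For one sign change at $s_1$, take $\pm(\varphi'-\varphi'(s_1))$. For two sign changes at $s_1<s_2$, take $\pm(\psi'-c_1\varphi'-c_2)$ with zeros at $s_1$ and $s_2$. This function changes sign exactly there, because $\psi'$ is a strictly convex function of $\varphi'$.

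2) *Different intervals have no common endpoint.* For $x\neq y$ let

$$m(x,y)=\int_x^y\kappa(s)\,s\varphi''(s)\,ds\Big/\int_x^y s\varphi''(s)\,ds ,$$

where $0$ is admitted as an argument if $\varphi(0)+\psi(0)<\infty$. This is a mean of the strictly increasing function $\kappa$. It is symmetric, and $y\mapsto m(x,y)$ is strictly increasing on its whole domain $y\ne x$. For $y>0$,

$$\partial_ym(x,y)=y\varphi''(y)\,\big(\kappa(y)-m(x,y)\big)\Big/\int_x^ys\varphi''(s)\,ds>0 .$$

By proportionality, $m(r_i,r_i')=\zeta_i/\xi_i$ does not depend on $i\in Y$. So two intervals with a common endpoint coincide.

3) The numbers $m(r_i,r'_i)$, $i\in Y$, are equal to each other at every point of $T$. Differentiating this identity by means of (5), we see that $\langle\ell^i,w\rangle$ does not depend on $i\in Y$, where

$$\ell^i=\frac{r_i\,\partial_xm(r_i,r_i')}{R(B_i)}\,1_{B_i}+\frac{r'_i\,\partial_ym(r_i,r_i')}{R(B'_i)}\,1_{B'_i}.$$

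Here $B_i'$ is the level set of $r'$ containing $i$. A term is omitted if its ratio is $0$, since that ratio vanishes on all of $T$.

Choose $i,j,l\in Y$ with three different intervals. The $i$-th coordinate of $\ell^i$ is positive. By 2), $\ell^j$ vanishes at $i$, and both $\ell^i$ and $\ell^j$ vanish at $l$. So $\ell^i-\ell^j$ is a nonzero vector vanishing at $l$, while $\xi_l\neq0$. Therefore $\langle\ell^i-\ell^j,w\rangle=0$ and $\langle\xi,w\rangle=0$ are independent equations. □

Proposition 2 gives derivatives only along sequences of one type. The next lemma shows that this is enough for integration. It is a variant of a classical monotonicity argument of Zygmund (cf. [18]).

**Lemma 5.** Let $R^t=R^0+tw$, $w\neq0$, and $(R^t,P^t)\in\Gamma$ for $0\le t\le1$. Let $G:[0,1]\to\mathbb R$ be continuous. Suppose that

$$\limsup_k\frac{G(t_k)-G(t)}{t_k-t}\le c$$

whenever $t_k\neq t$, $(R^{t_k},P^{t_k})\to(R^t,P^t)$, and all these pairs have the same type. Then $G(1)-G(0)\le c$.

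**Proof.** Otherwise choose $c'$ with $c<c'<G(1)-G(0)$, and put $G_1(t)=G(t)-c't$. For $G_1(0)<y<G_1(1)$ let $t(y)$ be the largest $t$ with $G_1(t)=y$. Then $t(y)$ is strictly increasing in $y$.

Uncountably many of the pairs $(R^{t(y)},P^{t(y)})$ have the same type. An uncountable subset of a Euclidean space contains one of its accumulation points. Along a sequence in the subset converging to such a point, the difference quotients of $G$ exceed $c'$. This is a contradiction. □

## 3. Universal projections

For $P\in M^1(X)$ and $x\in[0,\infty)^n$ define the continuous functions

$$V(P|x)=\sum_i(P_i-x_i)^+,\qquad d(x)=\min_{Q\in M}V(Q|x).$$

Thus $V(P|aR)$ is the divergence generated by $(x-a)^+$. Let $\chi$ be convex, and let the measure $\nu$ be its second derivative. Taylor's formula at $1$ gives constants $b,c$ such that

$$(12)\qquad J_\chi(P|R)=bR(X)+c+\int_{(0,1]}\big(V(P|aR)+aR(X)-1\big)\,d\nu(a)+\int_{(1,\infty)}V(P|aR)\,d\nu(a),$$

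with nonnegative integrands (a standard representation, cf. [12]). So $P\in M$ is a universal projection of $R$ iff

$$(13)\qquad V(P|aR)=d(aR)\quad\text{for all }a>0 .$$

This property is preserved under limits of $(R,P)$ and under scaling of $R$.

### 3.1 Two divergences suffice

**Theorem 6.** Assume A1) and A2).

a) $M$ is universal iff (4) holds.

b) If $\varphi=\varphi_\alpha$, $\psi=\varphi_\beta$, $\alpha\ne\beta$, it suffices to require a common minimizer for the strictly positive probability measures $R$ with rational weights.

**Proof.** a) A universal set clearly satisfies (4). Conversely, assume (4), and let first $(R,P)\in\Gamma$ with $R\notin E$. For $a,\varepsilon>0$ put

$$\chi(x)=\frac1\varepsilon\int_a^{a+\varepsilon}(x-s)^+\,ds .$$

This function is convex and $C^1$, and it satisfies $0\le\chi(x)\le(x-a)^+$ and $-(a+\varepsilon)\le\tilde\chi\le0$.

The points $R^0$ for which the segment from $R^0$ to $R$ meets $E$ lie in $\{R+s(z-R);\ z\in E,\ s\ge1\}$. By Proposition 4 this set is $(n-1)$-rectifiable, and hence Lebesgue null. Take $R^0\in\Omega\setminus\{R\}$ outside it. Put $R^t=R^0+t(R-R^0)$ and choose $P^t$ with $(R^t,P^t)\in\Gamma$ and $P^1=P$.

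Since $R^t\notin E$, the value $G(t)=J_\chi(P^t|R^t)$ does not depend on the choice of $P^t$. By Lemma 1 a) and compactness of $M$, $G$ is therefore continuous. By (6), its difference quotients along convergent sequences of one type tend to

$$\langle\tilde\chi(r^t),R-R^0\rangle\le(a+\varepsilon)\sum_i(R_i^0-R_i)^+ .$$

Lemma 5 yields

$$(14)\qquad J_\chi(P|R)\le V(P^0|aR^0)+(a+\varepsilon)\sum_i(R^0_i-R_i)^+ .$$

Let $Q\in M$ be as in Lemma 1 c), and let $R^0\to Q/a$ through points admissible in (14). Then $P^0\to Q$, so that $V(P^0|aR^0)\to0$. Letting afterwards $\varepsilon\to0$, we obtain

$$V(P|aR)\le a\sum_i(Q_i/a-R_i)^+=V(Q|aR).$$

By A2) and continuity this holds for all $Q\in M$. So $P$ satisfies (13).

The set $\Omega\setminus E$ is dense in $[0,\infty)^n$ and $M$ is compact. Passing to limits in (13), we obtain a universal projection for every $R\neq0$.

b) For $s>0$ we have

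$$(15)\qquad J_{\varphi_\alpha}(\cdot|sR)=s^{1-\alpha}J_{\varphi_\alpha}(\cdot|R)+\text{const},$$

so the projections do not depend on the total mass of $R$. A common projection thus exists for a dense set of $R\in\Omega$. The proof of Lemma 1 a), which does not use (4), then gives (4). □

**Remark 1.** Let $M$ be closed and universal, and let $\chi\in C^2$ with $\chi''>0$. If the minimum of $J_\chi(\cdot|R)$ on $M$ is finite, then *every* $\chi$-projection of $R$ is universal. Indeed, comparison with a universal projection in (12) gives (13) for almost all $a$, and hence for all $a$.

### 3.2 The structure of universal models

The hyperplanes $\{R(A)=R(B)\}$, with $A,B\subset X$ disjoint and nonempty, divide $\Omega$ into finitely many open convex cones. We call them *chambers*. A chamber consists of the measures inducing one strict ranking of the events.

**Theorem 7.** Let $M$ be closed and universal.

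a) For each chamber $C$ there is a set function $v_C$ with the following property. Every $R\in C$ has exactly one universal projection $P$, which depends continuously on $R$, and

$$P(A)=v_C(A)\qquad\text{for all sets }A=\{P/R>a\},\ a>0 .$$

So $P$ has the form (3), with cell probabilities from a finite set which depends only on $M$.

b) $M$ is a finite union of polytopes of the form $\{P\in M^1(X);\ P(A)\ge v(A)\text{ for all }A\subset X\}$.

**Proof.** a) Section 2 applies with $\varphi(x)=x^2$ and $\psi(x)=x^3$. By Remark 1, $\Gamma$ consists of the pairs $(R,P)$ with $P$ a universal projection of $R$. The right derivative of $a\mapsto V(P|aR)$ is $-R\{r>a\}$. So by (13) the numbers $R\{r>a\}$ are determined by $R$. For $R\in C$ they determine the sets $\{r>a\}$. Hence $P=P(R)$ is unique, and it is continuous on $C$ by Lemma 1 a).

We show that $d$ is convex on $C$. Let $\chi$ be convex, $C^2$ and zero near $0$. Let $R^t=R^0+tw$ be a segment in $C$ and $P^t=P(R^t)$. The function $G(t)=\langle\tilde\chi(r^t),w\rangle$ is continuous. By (5) and $\tilde\chi'(x)=-x\chi''(x)$, its difference quotients along sequences of one type tend to

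$$\sum_B(r^t_B)^2\,\chi''(r^t_B)\,\frac{w(B)^2}{R^t(B)}\ge0 ,$$

where $r_B^t$ is the value of $r^t$ on its level set $B$. Lemma 5, applied to $-G$ on subsegments, shows that $G$ is nondecreasing. By (6) and Lemma 5, applied with both signs, $J_\chi(P^t|R^t)-\int_0^tG$ is constant. So $R\mapsto J_\chi(P(R)|R)$ is convex on $C$. Letting $\chi$ tend to $(x-1)^+$, we obtain the convexity of $d$.

Define $v_C(A)=\inf_{x\in C}\,(d(x)+x(A))$. Let $R\in C$, $P=P(R)$ and $A=\{r>a\}$. We may assume that $a$ is not a value of $r$. For $x$ near $aR$,

$$d(x)\le V(P|x)=P(A)-x(A),$$

with equality at $aR$. So the convex function $d(x)+x(A)$ has a local maximum at $aR$. It is then constant near $aR$ and attains its minimum over $C$ there. This gives $P(A)=v_C(A)$.

b) The points $aR$ just considered are dense in $C$. Therefore

$$(16)\qquad d(x)=\max_A\,\big(v_C(A)-x(A)\big)\qquad\text{for }x\in\overline C .$$

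Let $\Lambda$ be the finite set consisting of $0$ and all numbers $v_C(A)$. For $Q\in M$ put $v_Q(A)=\max\{\lambda\in\Lambda;\ \lambda\le Q(A)\}$. There are only finitely many functions $v_Q$, and $Q\ge v_Q$. So it suffices to show that every $P\in M^1(X)$ with $P\ge v_Q$ belongs to $M$. The argument is that of the max-min representation of piecewise linear functions [16].

On $M^1(X)$ the function $d$ vanishes exactly on $M$. Put $x^t=(1-t)Q+tP$ and $t_0=\max\{t\in[0,1];\ d(x^t)=0\}$, and suppose that $t_0<1$. By (16) there are $\lambda\in\Lambda$ and $A\subset X$ with $d(x^t)=\lambda-x^t(A)>0$ along a sequence $t\downarrow t_0$. Then $x^{t_0}(A)=\lambda$, and $x^t(A)$ is strictly decreasing in $t$. Hence $Q(A)\ge\lambda>P(A)$, which contradicts $P(A)\ge v_Q(A)\ge\lambda$. □

### 3.3 Finite models

We call $M$ a *flag matroid* if its elements are permutations of one probability vector and if, for every linear order of $X$, there is a $P\in M$ such that

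$$(17)\qquad \#\{i\in A;\ P_i>s\}\ \ge\ \#\{i\in A;\ Q_i>s\}$$

for all $Q\in M$, all $s\ge0$ and all initial segments $A$. This is the maximality property of [2] for the flags of upper level sets. For uniform distributions on $k$-sets it is Gale's characterization [9] of the bases of a matroid.

**Theorem 8.** A nonempty finite set $M\subset M^1(X)$ is universal iff it is a flag matroid. Hence, under A1) and A2), a finite set satisfies (4) iff it is a flag matroid.

**Proof.** We have

$$1-V(P|x)=\sum_i\min(P_i,x_i)=\int_0^\infty\#\{i;\ x_i>s,\ P_i>s\}\,ds .$$

If $X$ is ordered by decreasing $R_i$, the sets $\{aR>s\}$ are initial segments. So (17) implies (13).

Conversely, let $M$ be finite and universal. By Theorem 7 a), $P(R)$ is constant on each chamber. Let $P,P'$ be its values on two chambers with a common wall in the hyperplane $L$. Both are universal projections on that wall, so

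$$\sum_i\big(P_i^2-P_i'^{\,2}\big)/R_i=0$$

on a relatively open subset of $L$.

Reciprocals of pairwise nonproportional linear forms are linearly independent. Two coordinates $R_i,R_j$ are proportional on $L$ only if $L=\{R_i=R_j\}$. So $P=P'$ unless $L$ has this form. In that case $P,P'$ agree outside $\{i,j\}$, and on $\{i,j\}$ they have the same sum and the same sum of squares. Thus they are equal or differ by a transposition.

Following generic segments from chamber to chamber, we see that all $P(R)$ are permutations of one vector, and that $P(R)$ depends only on the order of $R_1,\dots,R_n$. Every $Q\in M$ equals $P(R)$ for $R$ in a chamber and close to $Q$, by Lemma 1 c).

Now fix an order and the corresponding $P$. By (13) and continuity, $P$ maximizes $\sum_i\min(Q_i,x_i)$ over $Q\in M$ for every $x\ge0$ which is nonincreasing in this order. Take $x=s+\varepsilon1_A$ with an initial segment $A$. For small $\varepsilon>0$ the sum equals

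$$\sum_i\min(Q_i,s)+\varepsilon\,\#\{i\in A;\ Q_i>s\}.$$

The first term is the same for all $Q\in M$, and (17) follows. □

## 4. Remarks and examples

1) There are many universal models which are neither convex nor finite. Let $\mathcal F$ be any nonempty family of nonempty subsets of $X$, let $0<q\le1$, and put

$$M=\{P;\ P(A)\ge q\text{ for some }A\in\mathcal F\}.$$

For $R\in\Omega$ the minimum of $V(\cdot|aR)$ on $\{P(A)\ge q\}$ is $\max(0,\ q-aR(A),\ 1-aR(X))$. It is attained for all $a$ by (3), with cells $A,A^c$ and $q_A=\max(q,R(A)/R(X))$. Choosing $A\in\mathcal F$ with maximal $R(A)$ therefore gives a universal projection. For $q=1$ this covers all constraints given by a list of admissible supports and their subsets, for example sparsity.

2) Let $M$ be the closure of $p(\Theta)$, where $\Theta\subset\mathbb R^m$ is open and connected and $p:\Theta\to M^1(X)\cap\Omega$ is real analytic. This includes log-linear models, and models with linear constraints which contain a positive distribution. Suppose that (4) holds for a pair satisfying A1). *Then the affine hull of $M$ is obtained by prescribing the probabilities of the cells of a partition, and $M$ has interior points in it.*

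Indeed, by Theorems 6 and 7, $p$ maps some nonempty open set into a polytope $\Pi\subset M$. By analyticity, $M$ lies in the affine hull $H$ of $\Pi$. Let $F$ be the space of functions whose expectation is constant on $H$, and let $P>0$ lie in the relative interior of $\Pi$. For small $f\in F$ put $R=P/(1+f)$. Then $P$ is the unique minimizer of $\sum_iQ_i^2/R_i$ on $H$, so it is the universal projection of $R$. The first order condition for the generator $x^3$ gives $(1+f)^2\in F$. So $F$ is an algebra containing the constants, which proves the assertion.

In particular, among the models with linear constraints on a finite space which contain a positive distribution, Rüschendorf's example is the only one in which two power divergences always agree. In the independence model for a two-way table, no two power divergences have a common minimizer for all tables.

3) The monotonicity in A1) cannot be replaced by the requirement that $\psi''/\varphi''$ be nonconstant, even for analytic generators. Let

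$$\varphi(x)=-\log x,\qquad \psi(x)=-\log x+\varepsilon\sin(2\pi\log_2x),$$

so that $\psi''>0$ for small $\varepsilon>0$. Let $M=\{P,Q\}$ with $P=(\frac47,\frac37)$ and $Q=(\frac17,\frac67)$. The ratios $P_i/Q_i$ are powers of $2$. Hence

$$J_\psi(P|R)-J_\psi(Q|R)=J_\varphi(P|R)-J_\varphi(Q|R)\qquad\text{for all }R\in\Omega,$$

and (4) holds. By Theorem 8, $M$ is not universal.

The density condition in A2) cannot be omitted either. For $M=\{(\frac12,\frac12),(1,0)\}$, both $\varphi_0$ and $\varphi_{-1}$ select the first element for every $R\in\Omega$, but $M$ is not universal.

4) For compact models with bounded densities, the agreement of two power divergences requires atoms. Let $\mu$ be a nonatomic probability measure on a measurable space. Let $M$ be a nonempty $L^1(\mu)$-compact set of probability densities with values in $[1/K,K]$. Let $\alpha<\beta$, and write $J_\gamma$ for the integral version of (1) with generator $\varphi_\gamma$. *If $J_\alpha$ and $J_\beta$ have a common minimizer on $M$ for every reference density bounded away from $0$ and $\infty$, then $M$ consists of one point.*

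To see this, let $p,q\in M$ and $\tau,s>0$. The elements of $M$ have versions measurable with respect to the $\sigma$-algebra generated by an increasing sequence of finite partitions. Let $A_k$ fill the fraction $\tau/(1+\tau)$ of each cell of the $k$-th partition, and let $R^k$ have density $sq$ on $A_k$ and $p$ elsewhere. For $\gamma=\alpha,\beta$, compactness and (15) give

$$(1+\tau)\,J_\gamma(\cdot|R^k)\to J_\gamma(\cdot|p)+\tau s^{1-\gamma}J_\gamma(\cdot|q)+\text{const}$$

uniformly on $M$. So the two limit functionals have a common minimizer. Take $\tau=s^{(\alpha+\beta)/2-1}$ and let $s\to\infty$. The weight $\tau s^{1-\gamma}$ tends to $\infty$ for $\gamma=\alpha$ and to $0$ for $\gamma=\beta$. A cluster point of the common minimizers then minimizes both $J_\alpha(\cdot|q)$ and $J_\beta(\cdot|p)$. Hence $p=q$.

5) Our proof of Theorem 6 uses that there are finitely many types. We do not know whether the theorem extends to arbitrary closed models on infinite spaces.
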